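\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Kcal}{\mathcal{K}}

\title{Noisy Encoding: A Simple Proof of the\\ Weak$^*$ Topology Theorem for MMD GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MMD GAN trains a generator against the largest maximum mean discrepancy (MMD) in a family of learned Gaussian kernels. Its main theorem says that this loss tends to zero exactly when the model converges in distribution to the data. Existing proofs treat the two directions separately. One direction quotes a metrization theorem for kernels, and the other quotes a theorem on uniformity in weak convergence. In this paper, we derive both directions from one short lemma, which we prove by adding Gaussian noise to the output of a single encoder. Beyond basic integration theory, the proof uses only the characteristic function of a Gaussian vector, and the data space need not be compact. The original statement leaves its hypothesis unspecified. We supply one, and show that it is the weakest possible for injective encoders on a compact space. The companion theorem on continuity and differentiability follows in a few more lines.
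\end{abstract}

\section{Introduction}

A generative model is trained by reducing some distance between its own distribution and the data distribution $\PP$. Moment matching networks~\cite{gmmn,dziugaite} use the kernel maximum mean discrepancy (MMD)~\cite{gretton} for this purpose. MMD GAN, introduced by Li, Chang, Cheng, Yang and P\'oczos~\cite{mmdgan}, composes a Gaussian kernel with an encoder $f_\phi$ and lets an adversary choose $\phi$. The main guarantee in~\cite{mmdgan} is the \emph{weak$^*$ topology theorem}: the resulting loss tends to zero along a sequence $\PP_n$ if and only if $\PP_n$ converges to $\PP$ in distribution.

The theorem appears to contain two difficulties. A small MMD must control every bounded continuous test function, and convergence in distribution must control all the kernels at once. The literature handles the first by the theory of kernel embeddings~\cite{sri10,sri16,simon}. For the second, Arbel et al.~\cite{arbel} found an error in the original argument and replaced it by an appeal to a uniformity theorem~\cite{rao,dudley}. In both cases the real work is inside the quoted result.

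We show that one argument removes both difficulties. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:model}, we state the weak$^*$ topology theorem and its companion on differentiability with explicit hypotheses.
\item In Section~\ref{sec:noise}, we reduce both directions to one lemma: convergence of the MMD of a \emph{single} encoder forces uniform convergence over \emph{every} bounded equicontinuous family. Its proof needs no reproducing kernel Hilbert space (RKHS), no Wasserstein distance, and no compactness, density or portmanteau theorem.
\item In Section~\ref{sec:examples}, we show by examples that the hypotheses we make explicit cannot be dropped.
\end{itemize}
Section~\ref{sec:related} compares the proof with earlier ones and credits its classical ingredients.

\section{MMD, Learned Kernels and Weak Convergence}
\label{sec:model}

The data space $\Xcal$ is a metric space, for example any subset of $\RR^d$. Distributions are Borel probability measures, and $\PP u$ stands for $\int u\,d\PP$. By definition, $\PP_n\xrightarrow{D}\PP$ if $\PP_nu\to\PP u$ for all bounded continuous $u$. After rescaling, it is enough to consider $u$ with values in $[0,1]$. A family $\Ucal$ of maps on $\Xcal$ is \emph{equicontinuous} if, for each $x$, we have $\sup_{u\in\Ucal}\|u(y)-u(x)\|\to0$ as $y\to x$.

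\subsection{MMD with Learned Kernels}

Let $k(a,b)=\exp(-\|a-b\|^2)$ on $\RR^h$, and let $f_\phi:\Xcal\to\RR^h$, $\phi\in\Phi$, be continuous encoders. The squared MMD of an encoder $f$ and the MMD GAN loss are
\[
M_f(\PP,\QQ)=\iint k(f(x),f(y))\,d(\QQ-\PP)(x)\,d(\QQ-\PP)(y),
\qquad
M_\Phi(\PP,\QQ)=\sup_{\phi\in\Phi}M_{f_\phi}(\PP,\QQ).
\]
Both are at most $2$. The supremum is written as a maximum in~\cite{mmdgan}, but we do not need it to be attained.

\subsection{Properties of the Loss}

Let $Z$ be a random element of a latent space $\Zcal$. For $\theta\in\RR^m$, let $g_\theta:\Zcal\to\Xcal$ be a measurable generator and let $\PP_\theta$ be the law of $g_\theta(Z)$. We state the Lipschitz assumption of~\cite{mmdgan} in the form in which the proof there uses it.

\begin{assumption}\label{ass:lip}
Each $\theta$ has a neighborhood $U_\theta$ and constants $L(\theta,z)$ with $\EE L(\theta,Z)<\infty$ such that
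\[
\|f_\phi(g_{\theta'}(z))-f_\phi(g_\theta(z))\|\le L(\theta,z)\,\|\theta'-\theta\|
\qquad\text{for all }\theta'\in U_\theta,\ z\in\Zcal,\ \phi\in\Phi.
\]
\end{assumption}

\begin{theorem}\label{thm:cont}
Under Assumption~\ref{ass:lip}, for any distribution $\PP$, the function $\theta\mapsto M_\Phi(\PP,\PP_\theta)$ is continuous on $\RR^m$ and differentiable outside a Lebesgue null set.
\end{theorem}

The main theorem is stated in~\cite{mmdgan} under a ``mild Assumption'' that is not spelled out. The model itself places two requirements on the encoders: a common Lipschitz bound, enforced by weight clipping, and injectivity, enforced by a decoder network. We use a weaker form of each.

\begin{assumption}\label{ass:enc}
\textup{(a)} The family $\{f_\phi\}$ is equicontinuous. \textup{(b)} At least one member $f$ has a continuous decoder. That is, $f$ is injective and $f^{-1}:f(\Xcal)\to\Xcal$ is continuous.
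\end{assumption}

\begin{theorem}[weak$^*$ topology]\label{thm:top}
Under Assumption~\ref{ass:enc}, for any distributions $\PP,\PP_1,\PP_2,\dots$ on $\Xcal$,
\[
M_\Phi(\PP,\PP_n)\to0\quad\Longleftrightarrow\quad\PP_n\xrightarrow{D}\PP.
\]
\end{theorem}

If $\Xcal$ is compact, such as the image space $[0,1]^d$, every continuous injection has a continuous decoder. Then (b) asks only for one injective encoder. The same holds for ReLU networks on all of $\RR^d$ (Appendix~\ref{sec:property}). For general encoders on a noncompact space, the theorem is false if (b) is weakened to injectivity, and (a) is always necessary (Section~\ref{sec:examples}). Both theorems are proved in Appendix~\ref{sec:pf}, using the tools of the next section.

\section{Noisy Encoding}
\label{sec:noise}

We need two formulas and one lemma.

\textbf{From the Loss to Test Functions:}
Consider the family of $[0,1]$-valued functions
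\[
\Kcal=\{\,x\mapsto k(f_\phi(x),b)\;:\;\phi\in\Phi,\ b\in\RR^h\,\}.
\]
Since $k$ is symmetric, the difference of two squared MMDs factors as
\[
M_f(\PP,\QQ)-M_f(\PP,\QQ')=\iint k(f(x),f(y))\,d(\QQ-\QQ')(x)\,d(\QQ+\QQ'-2\PP)(y).
\]
The outer measure has total variation at most $4$. Taking the supremum over $f=f_\phi$ gives
\begin{equation}\label{eq:test}
|M_\Phi(\PP,\QQ)-M_\Phi(\PP,\QQ')|\le4\sup_{u\in\Kcal}|\QQ u-\QQ'u|.
\end{equation}
We also note that $k(\cdot,b)$ is $1$-Lipschitz, because $2re^{-r^2}\le2r/(1+r^2)\le1$ for $r\ge0$.

\textbf{From One Encoder to Characteristic Functions:}
A standard Gaussian vector $G$ in $\RR^h$ satisfies
\begin{equation}\label{eq:gauss}
\EE\,e^{i\langle G,w\rangle}=e^{-\|w\|^2/2},\qquad w\in\RR^h.
\end{equation}
Fix an encoder $f$. Putting $w=\sqrt2\,(f(x)-f(y))$ and applying Fubini's theorem, we get
\begin{equation}\label{eq:fourier}
M_f(\PP,\PP_n)=\EE\,|\Delta_n(\sqrt2\,G)|^2,
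\qquad\text{where }\ \Delta_n(t)=\int e^{i\langle t,f(x)\rangle}\,d(\PP_n-\PP)(x).
\end{equation}
In particular $M_f\ge0$. Note that $|\Delta_n|\le2$.

\textbf{From One Encoder to All Test Functions:}
The following lemma carries the whole argument.

\begin{lemma}\label{lem:key}
Let $f:\Xcal\to\RR^h$ be continuous with a continuous decoder, and suppose $M_f(\PP,\PP_n)\to0$. Then
$\sup_{u\in\Ucal}|\PP_nu-\PP u|\to0$
for every equicontinuous family $\Ucal$ of functions $\Xcal\to[0,1]$.
\end{lemma}

Taking $\Ucal$ to be a single function gives one direction of Theorem~\ref{thm:top}, and taking $\Ucal=\Kcal$ gives the other. To prove the lemma, we replace the code $f(x)$ by the noisy code $f(x)+\sigma G$. By~\eqref{eq:gauss} and~\eqref{eq:fourier}, the laws of the noisy codes converge in total variation, which is already uniform over test functions. Equicontinuity then lets us remove the noise at a small cost.

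\section{Related Works}
\label{sec:related}

We review the existing proofs and the sources of our ingredients.

\textbf{Difference from Earlier Proofs:}
For ($\Leftarrow$), the argument of~\cite{mmdgan} bounds the loss by a Wasserstein distance. Arbel et al.~\cite{arbel} observed that the ground metric of that distance depends on $\phi$. Their Proposition~2 gives a correct proof for uniformly Lipschitz encoders. It shows that the RKHS witness functions are uniformly bounded and Lipschitz, and then quotes the uniformity theorem~\cite[Corollary~11.3.4]{dudley}, which goes back to Ranga Rao~\cite{rao}. Inequality~\eqref{eq:test} plays the role of their witness bound.

For ($\Rightarrow$), the argument of~\cite{mmdgan} quotes the statement that characteristic kernels metrize weak convergence. This holds for continuous kernels on compact spaces but not in general~\cite{simon}. On a compact space, one can use universality of the kernel~\cite[Theorem~23]{sri10}, or combine the characteristic property with weak compactness of the set of distributions, as in~\cite{liu}. The Gaussian kernel on $\RR^h$ is covered by~\cite[Theorem~3.2]{sri16} and by~\cite{simon}. The proof in~\cite{simon} uses the density of the RKHS in $C_0$ and then passes from vague to weak convergence.

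A complete proof along these lines thus contains a metrization theorem and a separate uniformity theorem, each with its own prerequisites. Lemma~\ref{lem:key} replaces both, and its proof takes three paragraphs from first principles. This is the sense in which our proof is simpler.

\textbf{Connection with L\'evy's Continuity Theorem:}
Our tools are classical. The formula for a density after Gaussian smoothing is~\cite[Lemma~9.5.2]{dudley}, and the passage from pointwise convergence of densities to total variation is Scheff\'e's argument. The closest proof to ours is D\"obler's proof of L\'evy's continuity theorem~\cite{dobler}, which combines these two steps. It then keeps only weak convergence of the smoothed laws, and removes the noise by an approximation theorem~\cite[Theorem~3.2]{billingsley}. We keep the total variation bound and remove the noise by taking an infimum over small balls, a device from the smoothing inequalities of~\cite[Section~11]{br}. Our contribution is to take this infimum through the encoder and use the result in both directions. That one step does the work of the approximation theorem, the return from code space to data space, and the uniformity theorem.

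\textbf{Other MMD Works:}
Formula~\eqref{eq:fourier} is well known~\cite{sri10}, and Modeste and Dombry~\cite{modeste} study translation invariant MMDs through such spectral representations. Ansari et al.~\cite{ansari} use it as a GAN loss. They prove analogues of Theorem~\ref{thm:cont} and of ($\Leftarrow$), and discuss conditions for the converse. For Theorem~\ref{thm:cont} we follow the plan of~\cite{wgan,mmdgan}, namely a Lipschitz estimate followed by a differentiation theorem. Here~\eqref{eq:test} replaces the triangle inequality used in~\cite{mmdgan}, which the \emph{squared} MMD does not satisfy.

\section{Examples}
\label{sec:examples}

The examples below explain the hypotheses and are not used in the proofs. They rest on the formula for point masses,
\begin{equation}\label{eq:dirac}
M_f(\delta_x,\delta_y)=2-2\exp(-\|f(x)-f(y)\|^2).
\end{equation}

\subsection{Necessity of Equicontinuity}

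We have $\delta_{x_n}\xrightarrow{D}\delta_x$ exactly when $x_n\to x$. By~\eqref{eq:dirac}, the implication ($\Leftarrow$) for point masses says that $x_n\to x$ forces $\sup_\phi\|f_\phi(x_n)-f_\phi(x)\|\to0$. This is Assumption~\ref{ass:enc}(a). It fails, for instance, for the unbounded family $f_\phi(x)=\phi x$ on $\RR$~\cite[Example~1]{arbel}. Hence, for injective encoders on a compact space, the conclusion of Theorem~\ref{thm:top} holds \emph{if and only if} Assumption~\ref{ass:enc} does.

\subsection{Necessity of the Decoder}

For a family with one member $f$, the implication ($\Rightarrow$) for point masses says that $f(x_n)\to f(x)$ forces $x_n\to x$. This is Assumption~\ref{ass:enc}(b), and it does not follow from injectivity. On $\Xcal=\RR$, take the Lipschitz map
\[
f(x)=\Big(\frac{x}{1+x^2},\ \frac{x}{(1+x^2)^2}\Big).
\]
It vanishes only at $0$. Elsewhere the ratio of the coordinates gives $1+x^2$, and the first coordinate then gives $x$. So $f$ is injective. However, $f(n)\to f(0)$, so $M_f(\delta_0,\delta_n)\to0$ although $\delta_n$ does not converge to $\delta_0$.

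\subsection{Necessity of a Common Neighborhood}

The neighborhood $U_\theta$ in Assumption~\ref{ass:lip} does not depend on $z$. The proof in~\cite{mmdgan} relies on this when it integrates over $z$, and differentiability can fail otherwise. Start from $[0,1]$, and at stage $j\ge1$ delete the open middle interval of length $4^{-j}$ from each of the $2^{j-1}$ remaining intervals. What is left is a Cantor set $C$ of measure $1/2$.

Let $\Xcal=[0,1]$ and $\PP=\delta_0$, with the identity as the only encoder. Let $Z=j$ with probability $w_j=1/(j(j+1))$. Choose a Lipschitz function $\theta\mapsto g_\theta(j)\in[0,1]$ that has compact support inside the intervals deleted at stage $j$ and equals $1$ at their midpoints. Each $\theta$ lies in at most one of these supports. So the local Lipschitz constant at $\theta$ is zero for all but at most one $j$, and its mean is finite.

The loss vanishes on $C$, and it equals $2(1-e^{-1})w_j^2$ at each midpoint of stage $j$. Every point of $C$ is within $2^{-j}$ of such a midpoint, and $2^jw_j^2\to\infty$. Thus the loss is not differentiable at any point of $C$.

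\section{Discussion}

We proved the weak$^*$ topology theorem for MMD GAN from one smoothing lemma. The proof shows that one decodable encoder already determines the topology, and that an adversary confined to an equicontinuous family cannot change it. Theorem~\ref{thm:top} also covers the mixtures $\sum_{q=1}^K\exp(-\|a-b\|^2/s_q^2)$ used in the experiments of~\cite{mmdgan}, since their loss lies between the loss of the family $\{f_\phi/s_q\}$ and $K$ times that loss. We do not claim that Assumption~\ref{ass:enc}(b) is necessary for families with several members, which can separate distributions jointly~\cite[Proposition~1]{arbel}. An equally short treatment of such families would be of interest.

\appendix

\section{Technical Proofs}
\label{sec:pf}

\subsection{Proof of Theorem~\ref{thm:cont}}

We use the Rademacher--Stepanov theorem~\cite[Theorem~3.1.9]{federer}: if $F:\RR^m\to\RR$ satisfies
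$\limsup_{\theta'\to\theta}|F(\theta')-F(\theta)|/\|\theta'-\theta\|<\infty$
at every $\theta$, then $F$ is differentiable almost everywhere. It plays no part in Theorem~\ref{thm:top}.

\begin{proof}
Let $F(\theta)=M_\Phi(\PP,\PP_\theta)$ and $\theta'\in U_\theta$. By~\eqref{eq:test}, the $1$-Lipschitz property of $k(\cdot,b)$, and Assumption~\ref{ass:lip},
\[
|F(\theta')-F(\theta)|
\le4\sup_{u\in\Kcal}\EE\,|u(g_{\theta'}(Z))-u(g_\theta(Z))|
\le4\,\EE[L(\theta,Z)]\,\|\theta'-\theta\|.
\]
So $F$ is continuous at every $\theta$, and the Rademacher--Stepanov theorem applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:top}}

\begin{proof}
Let $f$ be the encoder given by Assumption~\ref{ass:enc}(b).

\smallskip\noindent
($\Rightarrow$) We have $0\le M_f(\PP,\PP_n)\le M_\Phi(\PP,\PP_n)\to0$. For any continuous $u:\Xcal\to[0,1]$, Lemma~\ref{lem:key} with $\Ucal=\{u\}$ gives $\PP_nu\to\PP u$.

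\smallskip\noindent
($\Leftarrow$) The function $x\mapsto e^{i\langle t,f(x)\rangle}$ is bounded and continuous, so $\Delta_n(t)\to0$ for each $t$. By~\eqref{eq:fourier} and dominated convergence, $M_f(\PP,\PP_n)\to0$. The family $\Kcal$ is equicontinuous, because $\{f_\phi\}$ is and each $k(\cdot,b)$ is $1$-Lipschitz. Now~\eqref{eq:test} with $\QQ=\PP_n$ and $\QQ'=\PP$, followed by Lemma~\ref{lem:key} with $\Ucal=\Kcal$, gives
\[
M_\Phi(\PP,\PP_n)\le4\sup_{u\in\Kcal}|\PP_nu-\PP u|\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
\emph{Choosing the noise.}
Fix $\varepsilon>0$. For $r>0$, let
\[
A_r=\big\{x\in\Xcal:\ |u(y)-u(x)|\le\varepsilon\text{ for all }u\in\Ucal\text{ and all }y\in\Xcal\text{ with }\|f(y)-f(x)\|<2r\big\}.
\]
This set is closed, since its complement is a union of open sets indexed by $(u,y)$. As $r\downarrow0$ it increases to $\Xcal$, since $f^{-1}$ is continuous and $\Ucal$ is equicontinuous. Fix $r$ with $\PP(A_r)\ge1-\varepsilon$, and then $\sigma>0$ with $\Pr(\|\sigma G\|\ge r)\le\varepsilon$. Take $X\sim\PP$ and $X_n\sim\PP_n$ independent of $G$, and set
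\[
Y=f(X)+\sigma G,\qquad Y_n=f(X_n)+\sigma G.
\]

\emph{The noisy codes converge.}
Let $p$ and $p_n$ be the densities of $Y$ and $Y_n$, and let $c=(2\pi\sigma^2)^{-h/2}$. By~\eqref{eq:gauss} with $w=(f(x)-a)/\sigma$ and Fubini's theorem,
\[
p_n(a)-p(a)=c\int e^{-\|f(x)-a\|^2/(2\sigma^2)}\,d(\PP_n-\PP)(x)
=c\,\EE\big[e^{-i\langle G/\sigma,\,a\rangle}\Delta_n(G/\sigma)\big].
\]
On any ball, a Gaussian density lies between two positive constants. So~\eqref{eq:fourier} shows that $\Delta_n\to0$ in $L^2$, and hence in $L^1$, on every ball. Since $|\Delta_n|\le2$, it follows that $\limsup_n\EE|\Delta_n(G/\sigma)|\le2\Pr(\|G/\sigma\|>R)$ for every $R$. Letting $R\to\infty$ gives $p_n\to p$ pointwise. As $(p-p_n)_+\le p$, dominated convergence yields
\[
\tau_n:=\int(p-p_n)_+\,da\to0.
\]

\emph{Removing the noise.}
Given $u\in\Ucal$, define $v:\RR^h\to[0,1]$ by
\[
v(a)=\inf\{u(y):\ y\in\Xcal,\ \|f(y)-a\|<r\},\qquad\inf\emptyset:=1.
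\]
It is Borel, since for $s\le1$ the set $\{v<s\}$ is a union of open balls. If $\|\sigma G\|<r$, then $v(Y_n)\le u(X_n)$, by taking $y=X_n$. If also $X\in A_r$, then $v(Y)\ge u(X)-\varepsilon$, because $\|f(y)-Y\|<r$ implies $\|f(y)-f(X)\|<2r$. These two bounds fail with probability at most $\varepsilon$ and $2\varepsilon$, respectively. Since $u$ and $v$ take values in $[0,1]$,
\[
\PP u-3\varepsilon\;\le\;\EE v(Y)\;\le\;\EE v(Y_n)+\tau_n\;\le\;\PP_nu+\varepsilon+\tau_n.
\]
The same argument applies to $1-u$, with the same set $A_r$. Hence $\sup_{u\in\Ucal}|\PP_nu-\PP u|\le4\varepsilon+\tau_n$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Properties of the Decoder Assumption}
\label{sec:property}

\subsection{When Injectivity Is Enough}

Let $f:\RR^d\to\RR^h$ be an injective ReLU or leaky ReLU network. Then $\RR^d$ is covered by finitely many polyhedra with nonempty interior, on each of which $f$ is affine. Each of these affine maps is injective on an open set, so its linear part is injective. Therefore $\|f(x)\|\to\infty$ as $\|x\|\to\infty$. If $f(x_n)\to f(x)$, the sequence $x_n$ is thus bounded, and by injectivity its only limit point is $x$. So $f$ has a continuous decoder.

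\subsection{When Injectivity Is Not Needed}

The proof of ($\Leftarrow$) never uses that $f$ belongs to the family $\{f_\phi\}$. When $\Xcal\subseteq\RR^d$, we may take $f$ to be the inclusion map and apply~\eqref{eq:fourier} and Lemma~\ref{lem:key} in dimension $d$. In that case ($\Leftarrow$) holds under Assumption~\ref{ass:enc}(a) alone.

\end{document}
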